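\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}

\title{Lock-In and the Backfiring of AI Safety Regulation\\ Among Competing Generalists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Laufer, Kleinberg and Heidari showed that a weak safety floor on a downstream AI specialist can make its product less safe when one upstream generalist supplies the base model. They asked what competition does to this effect. We answer this question for any number of identical generalists serving any number of domains. We assume fixed revenue shares, a common linear revenue function, and smooth strictly convex costs under which more valuable base models are safer. In every symmetric equilibrium, each quantile of safety above the floors is bounded by a decreasing function of the generalists' profit. We obtain three conclusions. First, if any positive fraction of specialists is locked in to one supplier, then a weak floor in a single domain where safety effort raises revenue can lower \emph{every} quantile of safety in \emph{every} domain. Without lock-in, no regulation does this. Second, if a regulation raises the generalists' profit and the safest unregulated products already exceed it, then it lowers the highest safety on the market. Up to an explicit break-even level, a floor on generalists alone dominates every other combination of floors of the same level. Third, with one domain and quadratic costs, the loss in expected safety is at most proportional to a generalist's captive share, provided an explicit cost index is at most $4/3$. This covers all separable quadratic games, and the constant $4/3$ cannot be raised.
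\end{abstract}

\section{Introduction}

Most AI products are built in two steps. A \emph{generalist} trains a base model, and a \emph{specialist} adapts it to a domain such as medicine or law. A regulator who wants safer products must decide at which step to place a requirement. Laufer, Kleinberg and Heidari \cite{LKH}, henceforth LKH, showed that this choice matters. In their model a weak floor on the specialist can \emph{backfire}: the generalist invests less, leaves compliance to the specialist, and safety falls. Suitable floors on both firms can instead be \emph{mutualistic}, raising safety and both firms' profits.

Their generalist is a monopolist, whereas base models are in practice sold by several rivals. There is a natural reason to expect rivalry to remove the problem, since a specialist who is handed an unsafe model can buy a different one. If that argument were right, backfiring would have little bearing on the actual industry. LKH leave open how competition changes their two findings. This paper answers the question for competition among identical generalists.

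\textbf{Modeling competition among generalists.} We keep the two attributes, the revenue sharing and the safety floors of LKH. Several generalists invest simultaneously. Each specialist considers some of them and adapts the model it likes best. A specialist who considers only one generalist is \emph{locked in}. Domains may differ in size, costs, revenue shares and floors, but they have the same linear revenue function. Costs are smooth and strictly convex, and the cheapest way to build a more valuable base model involves more safety. We study symmetric equilibria. In these equilibria the generalists randomize, so the market produces a distribution of safety levels. We call its upper end the \emph{frontier}.

\textbf{First insight: Any lock-in spreads backfiring to the whole market.} Suppose some specialists are locked in, however few. Take one domain in which extra safety effort raises revenue, and impose a floor just below its least safe product. Then every quantile of safety falls in every domain (Theorem~\ref{thm:backfire}). This includes unregulated domains and frontier products on which the floor never binds.

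The reason is that a generalist can always leave the race and serve its captive customers with a cheap model. The floor makes this option more profitable, because those customers must now repair the model at their own expense. Generalists race only as hard as their fallback justifies, so they all race less. Without lock-in the fallback is worthless, and no regulation lowers every quantile in every domain.

\textbf{Second insight: Regulation that profits generalists lowers the frontier.} This holds for any combination of floors that the unregulated frontier exceeds (Theorem~\ref{thm:mutual}). Mutualism and backfiring are therefore no longer separate outcomes. The same mechanism tells the regulator whom to target. A binding floor on generalists makes the fallback worse and raises every quantile of safety. Up to the level at which serving captives just breaks even, it dominates every other placement of floors of the same level (Theorem~\ref{thm:upstream}).

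\textbf{Third insight: Competition limits the damage, up to a sharp threshold.} A floor lifts the least safe products even as it pulls others down, so its average effect needs a separate analysis. For one domain and quadratic costs we identify an index $\omega$ of the incentive to divert investment from safety to performance. If $\omega\le 4/3$, the loss in expected safety is at most proportional to a generalist's captive share, and it vanishes without lock-in. No larger constant has this property (Theorem~\ref{thm:size}).

\section{Related work}

\textbf{Games along the AI development chain.} LKH build on the fine-tuning games of \cite{FT}. Their theorems concern one generalist, one specialist and quadratic costs. The deviation that starts our backfiring proof is their free-riding argument, applied to a generalist's captive customers. Tsoy \cite{Tsoy} studies a provider who bargains over fees with competing downstream firms, and does not find backfiring in that model; several providers are discussed briefly as an extension. Qian, Mehra and Liu \cite{Qian} study consumer surplus with one provider and two downstream rivals. Both papers focus on downstream competition. Models of AI races \cite{ABS,Gan} have rival developers, but focus on the trade-off between safety and winning rather than on dividing safety work along a chain.

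\textbf{Minimum quality standards.} A standard on sellers can raise all qualities \cite{Ronnen}, but it can also lower the best or the average quality \cite{Scarpa,Garella}. Garella \cite{Garella} shows that slack standards can matter when consumers are imperfectly informed. Chioveanu \cite{Chioveanu} studies standards when sellers randomize over price and quality. In these models one firm produces all of a product's quality, so the choice between upstream and downstream floors does not arise.

\textbf{Captive customers and contests.} Our description of the market comes from Varian \cite{Varian} and Burdett and Judd \cite{BJ}, as does the principle that captive customers determine profit. To solve the game we treat firms as competing in the utility they offer \cite{AV,GGM}, with sunk investments as in all-pay contests \cite{CG,Siegel}. These methods are standard. The effect of our upstream floor resembles the spillover of a minimum wage in \cite{BM}. Our contribution is to determine what floors at two stages of production do in such a market. The main inequality also covers regulations under which domains rank models differently, so that no single utility index describes an offer.

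\section{A Model of Regulating Competing Generalists}\label{sec:model}

\textbf{Players.} There are $m\ge2$ generalists and $n\ge1$ domains. Domain $i$ contains a mass $s_i>0$ of specialists. With probability $\pi_k$, a specialist considers a uniformly random set of $k\in\{1,\dots,m\}$ generalists, drawn independently of their investments. We assume $\pi_1<1$, so that there is some competition. Define
\[
H(q)=\sum_{k=1}^m\pi_kq^k,\qquad p(q)=\frac{H'(q)}{m},\qquad a=p(0)=\frac{\pi_1}{m}.
\]
A model that beats each rival independently with probability $q$ has expected market share $p(q)$. The function $p$ is convex and strictly increasing on $[0,1]$. We call $a$ the \emph{captive share}.

\textbf{Technology.} A model is a pair $\gamma=(\alpha,\beta)\in\mathbb R_+^2$ of performance and safety. Its \emph{value} is $z=r^T\gamma$, where $r=(r_\alpha,r_\beta)$ has positive entries.

\textbf{Economic interests.} A generalist pays $\phi(\gamma)$ to build a base model, whether or not anyone adopts it. A specialist in domain $i$ pays $\psi_i(\Delta)$ to improve its chosen model to $\gamma+\Delta$, with $\Delta\in\mathbb R^2_+$. The supplier receives a fixed share $\delta_i\in(0,1)$ of the revenue $r^T(\gamma+\Delta)$, and the specialist keeps the rest. Throughout we assume the following.
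\begin{itemize}
\item[(A1)] The costs $\phi$ and $\psi_i$ are continuously differentiable and strictly convex. Each vanishes at the origin together with its gradient, and each grows faster than linearly.
\item[(A2)] Let $\gamma^*(z)$ be the cheapest base model of value $z$, with cost $c(z)$ and safety $h(z)$. Then $h$ is strictly increasing.
\end{itemize}
We call the models $\gamma^*(z)$ \emph{efficient}. A \emph{quadratic game} has $n=1$, $s_1=1$, $\phi(\gamma)=\gamma^TC_0\gamma$ and $\psi_1(\Delta)=\Delta^TC_1\Delta$, where each $C_j$ is positive definite and $C_j^{-1}r$ has positive entries. These are the cost conditions of LKH's backfiring theorem, and they imply (A1) and (A2). The game is \emph{separable} if both matrices are diagonal.

\textbf{Regulation.} A regulation $\theta=(\theta_G,\theta_1,\dots,\theta_n)\ge0$ requires safety at least $\theta_G$ of every base model, and at least $\theta_i$ of every product in domain $i$. A base model with $\beta\ge\theta_G$ is \emph{admissible}.

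\textbf{Gameplay.} After $\theta$ is announced, play has two stages.
\begin{itemize}
\item Each generalist simultaneously builds an admissible model or abstains.
\item Each specialist adapts one of the models it considers or abstains.
\end{itemize}
Abstaining yields zero. An indifferent specialist prefers adopting to abstaining, then prefers higher revenue, and breaks remaining ties uniformly. \emph{Equilibrium} means a subgame perfect equilibrium with this tie-breaking rule in which all generalists use the same mixed strategy. We write $u$ for a generalist's expected profit.

\section{Closed-Form Solutions}\label{sec:solutions}

\subsection{The specialists' strategies}

Without a floor, a specialist's improvement maximizes $(1-\delta_i)r^T\Delta-\psi_i(\Delta)$. Let $b_i$ be the safety it adds, and put $t_i=\theta_i-b_i$. A base model with safety $\beta$ leaves a \emph{shortfall} $g=(t_i-\beta)_+$. By strict concavity, the regulated specialist adds exactly $b_i+g$ of safety. Let $B_i(g)>0$ be the value of its optimal improvement, and let $w_i(g)$ be the optimal objective. Both are continuous, $w_i$ is nonincreasing, and $w_i(0)>0$. The specialist's utility and its payment to the supplier are
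\[
W_i(\gamma)=(1-\delta_i)z+w_i(g),\qquad V_i(\gamma)=\delta_i\,\bigl(z+B_i(g)\bigr).
\]
The model is \emph{acceptable} in domain $i$ if $W_i(\gamma)\ge0$. We say that \emph{safety pays} in domain $i$ if $B_i$ has a positive right derivative at $0$. In a quadratic game this derivative is $r_\beta-r_\alpha c_{1,\alpha\beta}/c_{1,\alpha\alpha}>0$.

The \emph{level} of a regulation is
\[
\tau=\max\{\theta_G,t_1,\dots,t_n\}.
\]
It is the least base safety at which every floor is met without extra effort downstream. A model with $\beta\ge\tau$ is acceptable everywhere, and if every specialist adopts it, its supplier receives
\[
R(z)=\sum_i s_i\delta_i\bigl(z+B_i(0)\bigr).
\]

We measure the safety of a product net of the constant $b_i$. Thus a specialist who adopts base safety $\beta$ has $X_i=\max\{\beta,t_i\}$. A specialist who abstains is recorded at the lowest possible value, $X_i=\max\{\theta_G,t_i\}$. We indicate below where abstention can occur. For $q\in(0,1]$, define the quantiles
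\[
X_i(q)=\inf\{y:\Pr[X_i\le y]\ge H(q)\}.
\]
Since $H$ is an increasing bijection of $[0,1]$, this lists all quantiles of $X_i$. The frontier is $X_i(1)$.

\subsection{Equilibrium without regulation}

The most valuable model that can earn profit $u$ from market share $p$, when no floor binds, has value
\[
Z(p,u)=\max\{z\ge0:\ pR(z)-c(z)\ge u\}.
\]
If the set is empty, we put $Z=-\infty$ and $h(Z)=-\infty$. Let $z^L$ maximize $aR(z)-c(z)$, and let $u^A$ be the maximum. Write $\gamma^L=\gamma^*(z^L)$ and $\beta^L=h(z^L)$. This is the model a generalist would build for its captives alone.

\begin{proposition}\label{prop:noreg}
Without regulation there is a unique equilibrium. Each generalist earns $u^A$ and builds $\gamma^*(Z(p(q),u^A))$, with $q$ uniform on $[0,1]$. Net safety has the same distribution in every domain, with quantiles
\[
X^A(q)=h\bigl(Z(p(q),u^A)\bigr).
\]
These increase strictly in $q$ and tend to $\beta^L$ as $q\downarrow0$.
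\end{proposition}

We call a regulation \emph{weak} if $\tau\le\beta^L$. Equivalently, the unregulated market already complies with probability one.

\subsection{Equilibrium with regulation}

A generalist's fallback is its \emph{captive profit}
\[
\Pi(\theta)=\sup_{\gamma\text{ admissible}}\Bigl\{a\sum_{i:\,W_i(\gamma)\ge0}s_iV_i(\gamma)-\phi(\gamma)\Bigr\}.
\]

\begin{proposition}\label{prop:exist}
Every regulation has an equilibrium, and every equilibrium has $u\ge\max\{0,\Pi(\theta)\}$.
\end{proposition}

When all specialists rank models in the same way, we can say more. Write $V=\sum_is_iV_i$.

\begin{proposition}\label{prop:rank}
Suppose $n=1$, or $\theta_G\ge t_i$ for all $i$. In every equilibrium $u=\max\{0,\Pi(\theta)\}$. Each generalist's action can be assigned a \emph{rank} $q$, uniform on $[0,1]$, so that almost surely it solves
\begin{equation}\label{eq:program}
\max_\gamma\ W_1(\gamma)\quad\text{subject to}\quad \beta\ge\theta_G,\quad W_1(\gamma)\ge0,\quad p(q)V(\gamma)-\phi(\gamma)\ge u
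\end{equation}
if this program is feasible, and offers no acceptable model otherwise. Each specialist adopts the highest-ranked offer it considers, if that offer is acceptable. This highest rank $Q$ has distribution function $H$.
\end{proposition}

The three propositions are proved in Appendix~\ref{app:solving}.

\section{A Numerical Example}\label{sec:example}

Take the basic game of LKH, with $C_0=C_1=I$, $r=(1,1)$ and $\delta=1/2$. Let there be two generalists, and let half the specialists be locked in. Then $b_1=1/4$ and $p(q)=1/4+q/2$. A product of rank $q$ that exceeds the floors has total safety
\[
\tfrac14+\tfrac14\Bigl(p(q)+\sqrt{p(q)^2+2p(q)-8u}\Bigr).
\]
Table~\ref{tab} compares five regimes, using Proposition~\ref{prop:rank} and Lemma~\ref{lem:pull}.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Regulation & Generalist's profit & Lowest safety & Frontier safety\\
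\midrule
None & 0.0703 & 0.3125 & 0.7437\\
Specialists, $\theta_1=0.3$ & 0.0727 & 0.3000 & 0.7418\\
Specialists, $\theta_1=0.5$ & 0.0977 & 0.5000 & 0.7205\\
Generalists, $\theta_G=0.25$ & 0.0352 & 0.5000 & 0.7712\\
Generalists, $\theta_G\approx0.3277$ & 0 & 0.5777 & 0.7965\\
\bottomrule
\end{tabular}
\caption{Total safety of deployed products. Nobody abstains in these regimes.}\label{tab}
\end{table}

The weak floor in the second row lowers both ends of the distribution. The third and fourth rows guarantee the same minimum safety, yet they move the frontier in opposite directions. In every row the frontier moves against the generalists' profit. The next section shows that this pattern is general.

\section{A General Characterization}

Our main results rest on one inequality. It does not require solving the regulated game.

\begin{theorem}\label{thm:bound}
Assume \emph{(A1)} and \emph{(A2)}. Consider any regulation of level $\tau$ and any equilibrium with profit $u$. In every domain $i$ and for every $q\in(0,1]$,
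\[
X_i(q)\le\max\bigl\{\tau,\ h\bigl(Z(p(q),u)\bigr)\bigr\}.
\]
In particular, if $u>u^A$, then $X_i(q)<X^A(q)$ whenever $X^A(q)>\tau$.
\end{theorem}

The proof is in Appendix~\ref{app:general}, along with those of the next three theorems. Domains may disagree about models below $\tau$, but they agree about models above it. If very safe models were built too often, the least valuable of them would lose too many customers to earn $u$.

\subsection{Backfiring reaches the whole market exactly when there is lock-in.}

We say a regulation \emph{backfires everywhere} if $X_i(q)<X^A(q)$ for every domain $i$ and every $q\in(0,1]$, in every equilibrium.

\begin{theorem}\label{thm:backfire}
Assume \emph{(A1)} and \emph{(A2)}.
\begin{enumerate}
\item[(a)] A weak regulation never raises any quantile of safety. It backfires everywhere if $\Pi(\theta)>u^A$.
\item[(b)] Suppose $a>0$ and safety pays in domain $i$. There is $\epsilon>0$ such that every floor $\theta_i\in(b_i+\beta^L-\epsilon,\ b_i+\beta^L]$, imposed on domain $i$ alone, backfires everywhere.
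\item[(c)] If $a=0$, no regulation backfires everywhere.
\end{enumerate}
\end{theorem}

In part (b), no generalist abstains and no specialist outside domain $i$ abstains. If $n=1$, nobody abstains. The result holds for any number of rivals and any positive amount of lock-in.

\subsection{Regulation that profits generalists lowers the frontier.}

For a single generalist, LKH's mutualism theorem gives floors that raise profits and safety in every separable game. Competition changes this conclusion.

\begin{theorem}\label{thm:mutual}
Assume \emph{(A1)} and \emph{(A2)}.
\begin{enumerate}
\item[(a)] If a regulation has level $\tau<X^A(1)$, then every equilibrium with $u>u^A$ has a strictly lower frontier in every domain.
\item[(b)] For every $m$ and $\pi$, there is a separable quadratic game in which every regulation that raises the generalists' profit, of any level, strictly lowers the frontier.
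\end{enumerate}
\end{theorem}

Part (a) gives a test that needs no knowledge of cost functions. If generalists stand to gain from a standard that their best products already exceed, the best products will become less safe. A version of this test needs no symmetry.

\begin{remark}\label{rem:asym}
Let generalist $j$ have cost $\sigma_j\phi$ with $\sigma_j>0$. Let consideration sets have any distribution common to the domains, and allow asymmetric equilibria. Fix an unregulated equilibrium, and let $\bar\beta$ be the highest base safety in its support. If $\tau<\bar\beta$ and every generalist earns strictly more in a regulated equilibrium, then the highest base safety in that equilibrium's support is below $\bar\beta$.
\end{remark}

\subsection{Upstream floors dominate up to the break-even level.}

Define the \emph{break-even level} and the captive profit under an upstream floor by
\[
\theta^*=\max\{\beta:\ aR(r^T\gamma)\ge\phi(\gamma)\},\qquad
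u_\tau=\max_{\gamma:\,\beta\ge\tau}\bigl\{aR(r^T\gamma)-\phi(\gamma)\bigr\}.
\]
If $a>0$, then $u^A>0$ and so $\theta^*>\beta^L$. The \emph{upstream floor} $\tau$ is the regulation with $\theta_G=\tau$ and all $\theta_i=0$.

\begin{theorem}\label{thm:upstream}
Assume \emph{(A1)} and \emph{(A2)}, and let $\tau\le\theta^*$.
\begin{enumerate}
\item[(a)] Under the upstream floor $\tau$, nobody abstains and $X_i(q)=\max\{\tau,h(Z(p(q),u_\tau))\}$. If $\tau>\beta^L$, every quantile in every domain is strictly higher than without regulation.
\item[(b)] No regulation of level at most $\tau$ gives a higher quantile than the upstream floor $\tau$, in any domain or any equilibrium.
\item[(c)] Under an upstream floor above $\theta^*$, a specialist finds no model with positive probability.
\end{enumerate}
\end{theorem}

So the upstream floor $\theta^*$ maximizes all quantiles at once among regulations of level at most $\theta^*$. A regulator who wants a higher level with everyone still supplied must use downstream floors. Note that $\theta^*\to0$ as $a\to0$. Downstream floors are therefore most needed when lock-in is slight, and we now ask how much harm they can do there.

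\subsection{Competition limits the damage, up to a sharp threshold.}

Consider a quadratic game, and drop the domain subscript. Let $z^M$ and $\beta^M$ be the value and safety of the unregulated monopolist's model $\frac\delta2C_0^{-1}r$. Define
\[
\rho=r_\beta+r_\alpha\frac{(-c_{1,\alpha\beta})_+}{c_{1,\alpha\alpha}},\qquad
\rho_0=r_\beta-r_\alpha\frac{c_{0,\alpha\beta}}{c_{0,\alpha\alpha}},\qquad
\lambda=\frac{\rho\beta^M}{z^M},\qquad
\omega=\frac{\rho}{\rho_0}-\lambda .
\]
Here $\rho$ bounds the revenue created by a unit of forced safety effort. The positive numbers $\lambda$ and $\omega$ measure two ways of exploiting a floor. A generalist can build a less valuable model ($\lambda$), which loses customers. It can also keep the value fixed and replace safety with performance ($\omega$), to which customers object only through their compliance cost.

\begin{theorem}\label{thm:size}
Consider quadratic games.
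\begin{enumerate}
\item[(a)] Suppose $\omega\le4/3$, and let $L=\frac12a(5\lambda+\omega)\beta^M$. For every $m$ and $\pi$, every regulation, every equilibrium and every increasing concave function $U$,
\[
\E\,U(X+L)\ \ge\ \E\,U(X^A).
\]
In particular, expected safety falls by at most $L$, and it cannot fall when $a=0$.
\item[(b)] For every $\omega_0>4/3$ there is a quadratic game with $\omega<\omega_0$, two generalists and $a=0$, in which a floor on specialists strictly lowers expected safety and nobody abstains.
\end{enumerate}
\end{theorem}

Separable games have $\lambda+\omega=1$, so part (a) applies to all of them with $L\le\frac52a\beta^M$. The inequality also holds conditional on deployment, because abstainers are recorded at the lowest value. Remark~\ref{rem:tight} shows that a bound valid for all markets must be of order $a$.

The proof is in Appendix~\ref{app:size}. To see where $4/3$ comes from, take $a=0$ and measure safety in units of $\beta^M$. A model with market share $p$ drops to the floor only if it starts within $\omega p/2$ of it. But competition spreads products out: those ranked below it are on average at least $2p/3$ less safe. When $\omega/2\le2/3$, the floor lifts enough of them to make up for the ones it pulls down.

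\section{Conclusion}

In the markets studied here, a safety floor affects products far above it by changing what a generalist can earn from captive customers. Weak downstream floors can raise that profit and lower safety everywhere. Binding upstream floors reduce it and raise safety everywhere, until it reaches zero. With little lock-in there is little room for upstream floors, but in quadratic games with $\omega\le4/3$ there is also little expected harm from downstream ones.

Several restrictions remain. Apart from Remark~\ref{rem:asym}, we treat identical generalists in symmetric equilibrium. Revenue shares are fixed, so generalists compete through their models and not through prices. Specialists do not compete with each other. We compare safety and profit, and do not evaluate total welfare. Finally, all domains weigh performance against safety in the same proportion. If they did not, generalists could specialize, and it is open whether an analogue of Theorem~\ref{thm:bound} would hold.

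\appendix

\section{Game Solving}\label{app:solving}

\subsection{Preliminary facts}

By (A1), $c$ is continuous, strictly convex and superlinear, with $c(0)=c'(0)=0$. The function $h$ is continuous, and $R$ is positive, affine and increasing. Hence $pR-c$ is strictly concave and tends to $-\infty$. We use four facts.
\begin{itemize}
\item[(F1)] If $Z=Z(p,u)$ is finite, then $pR(Z)-c(Z)=u$. So $Z$ falls strictly when $u$ rises, and rises strictly when $p$ rises.
\item[(F2)] If $u\le u^A$ and $p>a$, the maximum of $pR-c$ exceeds $u$. So $Z(p,u)$ is finite and continuous in $p$. Also $Z(p,u^A)\downarrow z^L$ as $p\downarrow a$, because the limit must maximize $aR-c$.
\item[(F3)] Raising $\alpha$ strictly raises every $W_i$, and changes $V_i>0$ and $\phi$ continuously.
\item[(F4)] For a fixed regulation, shortfalls are bounded, so $V$ grows at most linearly. Outside a bounded set, every model therefore loses money even if everyone adopts it.
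\end{itemize}

\subsection{Proof of Proposition~\ref{prop:exist}}

A generalist can abstain, and its captives adopt any model acceptable to them. This gives $u\ge\max\{0,\Pi(\theta)\}$.

For existence we use Reny \cite[Corollary~5.3]{Reny}. Consider a symmetric game with a compact metric action space and bounded measurable payoffs. Let $P(\mu',\mu)$ be the payoff from $\mu'$ when all rivals play $\mu$, and give mixed strategies the weak topology. A symmetric mixed equilibrium exists if:
\begin{itemize}
\item[(i)] $P(\mu,\mu)$ is upper semicontinuous in $\mu$;
\item[(ii)] for all $\mu$ and $\epsilon>0$, some $\mu'$ has $P(\mu',\nu)\ge P(\mu,\mu)-\epsilon$ for all $\nu$ near $\mu$.
\end{itemize}
By (F4), we may restrict models to $[0,M]^2$, where any model with a coordinate above $M-1$ loses money. Abstention is an isolated action.

Under the tie-breaking rule, a specialist pays the largest $V_i$ among the acceptable $W_i$-maximizers it considers, or zero if there is none. A limit of acceptable maximizers is an acceptable maximizer, so this payment is upper semicontinuous in the action profile. The sum of the generalists' payoffs is then upper semicontinuous, which gives (i).

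For (ii), if $P(\mu,\mu)\le0$, abstain. Otherwise choose $\gamma$ with $P(\gamma,\mu)\ge P(\mu,\mu)$, and raise its performance slightly to get $\gamma'$. Then
\[
P(\gamma',\nu)\ge\sum_{i:\,W_i(\gamma')\ge0}s_iV_i(\gamma')\,p\bigl(\nu(O_i)\bigr)-\phi(\gamma'),
\]
where the open set $O_i$ consists of abstention and the models with $W_i<W_i(\gamma')$. The right side is lower semicontinuous in $\nu$. By (F3), for a small enough increase it exceeds $P(\gamma,\mu)-\epsilon$ at $\nu=\mu$. \qed

\subsection{Proof of Proposition~\ref{prop:rank}}

In both cases all specialists order admissible models by $W=W_1$ and agree on acceptability. Give an acceptable model the score $W(\gamma)$, and give every other action the score $-1$. Let $F$ be the equilibrium distribution function of a generalist's score, and put $q_0=F(-1)$. By (F3), ties can be won at arbitrarily small cost. Hence
\begin{equation}\label{eq:dev}
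u\ge p\bigl(F(W(\gamma))\bigr)V(\gamma)-\phi(\gamma)\quad\text{for every admissible, acceptable }\gamma.
\end{equation}

\emph{Ranks.} Suppose $F$ has an atom at a score $w\ge0$. With positive probability a specialist considers at least two generalists, all with score $w$. By symmetry, each loses such a tie with positive probability. So a set of models of positive probability has share below $p(F(w))$. By \eqref{eq:dev} these models earn less than $u$, which is impossible.

Thus $F$ has no atoms in $[0,\infty)$. Give an acceptable model the rank $q=F(W(\gamma))$, and give other actions an independent uniform rank in $[0,q_0]$. Ranks are then uniform on $[0,1]$, and the highest rank a specialist considers has distribution function $H$. Almost every action of rank $q>q_0$ satisfies $p(q)V(\gamma)-\phi(\gamma)=u$, so it is feasible for \eqref{eq:program}.

\emph{Optimality.} Suppose $\gamma'$ is feasible at the rank $q$ of such a model $\gamma$, and $W(\gamma')>W(\gamma)$. Then \eqref{eq:dev} gives $F(W(\gamma'))\le q$, so $F$ is constant on $[W(\gamma),W(\gamma')]$. There are only countably many maximal intervals of constancy in $[0,\infty)$, and each has probability zero. So almost every such $\gamma$ solves \eqref{eq:program}. For $q<q_0$ the program is infeasible, since a feasible model would have $F(W(\gamma))\ge q_0>q$ and would violate \eqref{eq:dev}.

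\emph{Profit.} If $q_0>0$, actions earning at most zero are played, so $u=0$. If $q_0=0$, then for almost every $q$ the model played satisfies
\[
u=p(q)V(\gamma)-\phi(\gamma)\le\Pi(\theta)+(p(q)-a)V(\gamma).
\]
By (F4), $V(\gamma)$ is bounded, so letting $q\to0$ gives $u\le\Pi(\theta)$. In both cases Proposition~\ref{prop:exist} gives $u=\max\{0,\Pi(\theta)\}$. \qed

\subsection{Proof of Proposition~\ref{prop:noreg}}

Proposition~\ref{prop:rank} applies with $\theta=0$ and gives $u=u^A$. Program \eqref{eq:program} maximizes $z$ subject to $p(q)R(z)-\phi(\gamma)\ge u^A$. By (F1), its unique solution is $\gamma^*(Z(p(q),u^A))$. The statements about quantiles follow from (A2), (F1) and (F2). \qed

\section{Proving the General Results}\label{app:general}

\subsection{Proof of Theorem~\ref{thm:bound}}

Let $\mu$ be the generalists' equilibrium strategy.

\begin{lemma}\label{lem:eff}
On the set of models with $\beta>\tau$, the measure $\mu$ is concentrated on efficient models and has no atoms.
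\end{lemma}
\begin{proof}
Suppose $\beta>\tau$ and $\gamma\ne\gamma^*(r^T\gamma)$. Move $\gamma$ slightly toward $\gamma^*(r^T\gamma)$. Its value is unchanged and its safety stays above $\tau$, so every $W_i$ and $V_i$ is unchanged. Its cost falls strictly. So $\gamma$ is not a best response.

Suppose $\mu$ has an atom at a model $\gamma$ with $\beta>\tau$. With positive probability a specialist considers at least two generalists who all offer $\gamma$, and each wins with probability at most $1/2$. By (F3), a slight increase in performance wins all these ties and loses no other customer. This is a profitable deviation.
\end{proof}

Fix $q\in(0,1]$. Let $y=\max\{\tau,h(Z(p(q),u))\}$ and $S=\mu\{\beta>y\}$. We claim that $S\le1-q$.

Suppose $S>1-q$. By Lemma~\ref{lem:eff}, the models with $\beta>y$ are almost surely efficient, and their values have no atoms. Hence a positive measure of them have a value $z$ satisfying $\mu\{\beta>h(z)\}>1-q$. Choose one that earns $u$. By (A2), almost every model with $\beta>h(z)$ has value above $z$. Neither model leaves a shortfall, so every domain strictly prefers the more valuable one. The chosen model therefore has share at most $p(q)$ in every domain, and
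\[
u\le p(q)R(z)-c(z).
\]
This gives $z\le Z(p(q),u)$, so its safety is $h(z)\le y$. That is a contradiction, and the claim follows.

With probability $H(1-S)\ge H(q)$, a specialist considers no model with $\beta>y$. In that event $X_i\le y$, because $y\ge\tau$. Hence $X_i(q)\le y$. The last statement of the theorem follows from (F1), (A2) and Proposition~\ref{prop:noreg}. \qed

\subsection{Proof of Theorem~\ref{thm:backfire}}

(a) Under a weak regulation, $\gamma^L$ is admissible and leaves no shortfall. So $u\ge\Pi(\theta)\ge u^A$. Also $\tau\le\beta^L<X^A(q)$ for all $q>0$. Theorem~\ref{thm:bound} gives $X_i(q)\le X^A(q)$, with strict inequality if $\Pi(\theta)>u^A$.

(b) Since $a>0$ and $c'(0)=0$, we have $z^L>0$, and so $\beta^L>0$. The model $\gamma^L$ maximizes $aR(r^T\gamma)-\phi(\gamma)$, so the derivative of this function in $\beta$ vanishes there. First take $t_i=\beta^L$, and consider $\gamma^L-(0,g)$ for small $g>0$. It has $W_i>0$ by continuity, and it is acceptable in all other domains. Its captive profit is
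\[
u^A+o(g)+as_i\delta_i\bigl(B_i(g)-B_i(0)\bigr).
\]
Because safety pays, this exceeds $u^A$ for some small $g$. Fix that model. Both strict inequalities persist when $t_i$ is lowered slightly. So $\Pi(\theta)>u^A$ on an interval of floors as stated, and part (a) applies.

Here $u>0$, so generalists never abstain and never offer a model that every domain rejects. Unregulated domains accept all models. This proves the statements about abstention made after the theorem.

(c) If $a=0$, then $\beta^L=0$. A regulation with $\tau=0$ leaves the game unchanged. If $\tau>0$, some domain has $\max\{\theta_G,t_i\}=\tau$, and so $X_i\ge\tau$ always. But $X^A(q)<\tau$ for small $q$. \qed

\subsection{Proofs of Theorem~\ref{thm:mutual} and Remark~\ref{rem:asym}}

Part (a) is Theorem~\ref{thm:bound} at $q=1$.

For part (b), take $C_0=I$, $C_1=kI$ with $k\ge1$, $r=(1,1)$ and $\delta=1/2$. Then
\[
W=\frac z2+\frac1{8k}-kg^2,\qquad V=\frac12\Bigl(z+\frac1{2k}+g\Bigr),\qquad\gamma^L=\Bigl(\frac a4,\frac a4\Bigr).
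\]
The function $p(1)R-c$ is maximized at $z=p(1)/2$, and $h(z)=z/2$. So $X^A(1)\ge p(1)/4>a/4$ for every $k$.

An acceptable model at distance $D$ from $\gamma^L$ has captive profit $u^A-D^2+ag/2$. Suppose a regulation gives $u>u^A$. By Proposition~\ref{prop:rank}, some admissible, acceptable model has $D^2<ag/2\le g/4$. Its value satisfies $z\le1/4+2D$, so acceptability gives
\[
kg^2\le\tfrac14+D\le\tfrac14+\tfrac12\sqrt g .
\]
Thus $g$ and $D$ tend to zero as $k\to\infty$, uniformly over such regulations. Finally $\tau\le\beta+g\le a/4+D+g$. For large $k$ this is below $X^A(1)$, and part (a) applies. \qed

\medskip
For Remark~\ref{rem:asym}, note that the efficiency argument in Lemma~\ref{lem:eff} uses no symmetry. So $\bar\beta=h(\bar z)$, where $\bar z$ is the highest value in the unregulated support. (Without regulation, that argument applies to all models.) Let $\bar p_j$ be the probability that $j$ is considered. A model of value above $\bar z$ would win all those specialists. By continuity, $j$'s unregulated profit is therefore at least $\bar p_jR(z)-\sigma_jc(z)$ for all $z\ge\bar z$.

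Under regulation, a best response with $\beta>\tau$ is efficient and earns at most $\bar p_jR(z)-\sigma_jc(z)$. If $j$ earns strictly more than before, the values of its best responses with $\beta>\tau$ lie below $\bar z$ and, by continuity, are bounded away from it. Now apply (A2) and $\tau<\bar\beta$. \qed

\subsection{Proof of Theorem~\ref{thm:upstream}}

(a) Proposition~\ref{prop:rank} applies and gives $u=u_\tau\ge0$. The model attaining $u_\tau$ is feasible for \eqref{eq:program} at every rank, so nobody abstains. The program maximizes $z$ subject to $\beta\ge\tau$ and the convex constraint $p(q)R(z)-\phi(\gamma)\ge u_\tau$.

Without the first constraint, its unique solution is $\gamma^*(Z)$ with $Z=Z(p(q),u_\tau)$. If $h(Z)\ge\tau$, this is the solution. Otherwise every solution has $\beta=\tau$, since a solution with $\beta>\tau$ could be improved by moving toward $\gamma^*(Z)$. Together with (F1) and (F2), this gives the formula. If $\tau>\beta^L$, then $u_\tau<u^A$, and (F1) gives the strict improvement.

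(b) Under a regulation of level at most $\tau$, the model attaining $u_\tau$ is admissible and leaves no shortfall. So $u\ge u_\tau$. By Theorem~\ref{thm:bound}, every quantile is at most the expression in (a).

(c) Here $\Pi(\theta)<0$. The last step in the proof of Proposition~\ref{prop:rank} shows that $q_0=0$ would imply $u\le\Pi(\theta)<0$. So $q_0>0$. All admissible models are acceptable, so a specialist finds no model with probability $H(q_0)>0$. \qed

\section{Proving the Bound on the Loss}\label{app:size}

\subsection{Normalization and helper lemmas}

Describe a model by $x=z/z^M$ and $y=\beta/\beta^M$. In this appendix $t$, $\tau$, $X$ and $L$ are measured in units of $\beta^M$, and generalists' payoffs in units of $\delta z^M/2$. In these coordinates, the matrix of $\phi$ has inverse
\[
\begin{pmatrix}1&1\\1&1+\eta\end{pmatrix},\qquad
1+\eta=\frac{(r^TC_0^{-1}r)\,(C_0^{-1})_{\beta\beta}}{(C_0^{-1}r)_\beta^2}.
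\]
The Cauchy--Schwarz inequality gives $\eta>0$. So the cost is $x^2+(y-x)^2/\eta$, and the efficient models are those with $y=x$. Since $(C_0^{-1}r)_\beta=\rho_0(C_0^{-1})_{\beta\beta}$, we get $\lambda(1+\eta)=\rho/\rho_0$. Hence $\omega=\lambda\eta$.

Given its safety improvement $\Delta_\beta$, the specialist chooses
\[
\Delta_\alpha=\frac{\bigl((1-\delta)r_\alpha-2c_{1,\alpha\beta}\Delta_\beta\bigr)_+}{2c_{1,\alpha\alpha}}.
\]
So $B(g)\le B(0)+\rho g$, with equality when $C_1$ is diagonal. Put $\kappa=B(0)/z^M$ and
\[
f_p(x)=2p(x+\kappa)-x^2 .
\]
At share $p$, a model with $y\ge t$ earns $f_p(x)-(y-x)^2/\eta$. A model with $y<t$ earns at most
\begin{equation}\label{eq:pull}
f_p(x)+2p\lambda(t-y)-\frac{(x-y)^2}{\eta}\ \le\ f_p(x)+2p\lambda\Bigl(t-x+\frac{p\omega}2\Bigr).
\end{equation}
The two sides of \eqref{eq:pull} are equal when $y=x-p\omega$.

We have $u^A=a^2+2a\kappa$. Maximizing the right side of \eqref{eq:pull} over $x$ at $p=a$, and using $t\le\tau$ and Proposition~\ref{prop:rank}, gives
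\begin{equation}\label{eq:rent}
u\le u^A+2a\lambda\,v_+,\qquad v=\tau-a+\frac{a(\lambda+\omega)}2 .
\end{equation}
Unregulated safety at share $p$ is the larger root of $f_p=u^A$:
\[
x^A(p)=p+d(p),\qquad d(p)=\sqrt{(p+\kappa)^2-(a+\kappa)^2}.
\]
Since $d(a)=0$ and $d'\ge1$, we have
\begin{equation}\label{eq:slope}
x^A(p)-a\le2d(p),\qquad x^A(p')-x^A(p)\ge2(p'-p)\quad\text{for }p'\ge p\ge a.
\end{equation}

\begin{lemma}\label{lem:pull}
Let $p=p(q)>0$. Suppose $f_p=u$ has a larger root $\hat x$, possibly double, with $\hat x-p\omega/2>\tau$. Then $(\hat x,\hat x)$ is the unique solution of \eqref{eq:program}.
\end{lemma}
\begin{proof}
The model $(\hat x,\hat x)$ is feasible and leaves no shortfall. Since $w$ is nonincreasing, any solution has $x\ge\hat x$, and hence $f_p(x)\le u$. If $y<t$, then \eqref{eq:pull} shows that it earns less than $u$. So $y\ge t$, and $f_p(x)-(y-x)^2/\eta\ge u$ forces $y=x=\hat x$.
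\end{proof}

Put $\ell=5a\lambda/2$, so that $L=\ell+a\omega/2$. Call a rank $q$ \emph{high} if $p=p(q)$ satisfies
\[
x^A(p)-\ell-p\omega/2>\tau .
\]

\begin{lemma}\label{lem:high}
At a high rank, program \eqref{eq:program} is feasible, and its solution has safety at least $x^A(p)-\ell$.
\end{lemma}
\begin{proof}
A high rank has $p>0$, since $p=0$ would give $x^A(p)=0$. Write $d=d(p)$. Using $p\ge a$ and \eqref{eq:slope},
\[
v<x^A(p)-a-\ell+\frac{a\lambda}2\le2(d-a\lambda).
\]
By \eqref{eq:rent}, $u-u^A\le4a\lambda(d-a\lambda)_+$. Let $\tilde x=\max\{p,\,x^A(p)-\ell\}$. Then
\[
f_p(\tilde x)-u^A=d^2-\bigl((d-\ell)_+\bigr)^2\ge0 .
\]
If $d\le\ell$, this equals $d^2$, which is at least $4a\lambda(d-a\lambda)$ because $(d-2a\lambda)^2\ge0$. If $d>\ell$, it equals
\[
5a\lambda d-\tfrac{25}{4}a^2\lambda^2=4a\lambda(d-a\lambda)+a\lambda\bigl(d-\tfrac94a\lambda\bigr)\ge4a\lambda(d-a\lambda).
\]
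In both cases $f_p(\tilde x)\ge u$. So $f_p=u$ has a larger root $\hat x\ge\tilde x\ge x^A(p)-\ell$, and Lemma~\ref{lem:pull} applies.
\end{proof}

The next lemma says that competition spreads out market shares, whatever the distribution $\pi$.

\begin{lemma}\label{lem:spread}
If $Q$ has distribution function $H$, then for every $q\in(0,1]$,
\[
\E\bigl[p(q)-p(Q)\mid Q\le q\bigr]\ge\tfrac13\bigl(p(q)-a\bigr).
\]
\end{lemma}
\begin{proof}
Let $\xi=p-a$ and $K=\xi(q)$. The density of $Q$ is $m(a+\xi)$, so the claim is
\[
\int_0^q\bigl(a+\xi(s)\bigr)\bigl(\xi(s)-\tfrac23K\bigr)\,ds\le0 .
\]
The function $\xi$ is convex with $\xi(0)=0$. Hence $\int_0^q\xi\le qK/2$, and the terms containing $a$ contribute at most zero.

In the remaining integral, substitute $\sigma=\xi(s)$ to get $\int_0^K\sigma(\sigma-\frac23K)J(\sigma)\,d\sigma$. Here $J=(\xi^{-1})'$ is positive and nonincreasing. The factor $\sigma(\sigma-\frac23K)$ is negative before $2K/3$, positive after it, and has integral zero. Replacing $J$ by the constant $J(2K/3)$ can only increase the integral, and gives zero.
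\end{proof}

\subsection{Proof of Theorem~\ref{thm:size}(a)}

By \eqref{eq:slope}, $x^A(p)-p\omega/2$ is increasing. If all ranks in $(0,1]$ are high, Lemma~\ref{lem:high} gives the result. Otherwise the ranks that are not high form an interval $[0,q^*]$ with $q^*>0$. Let $p^*=p(q^*)$. Then
\begin{align*}
\tau+L&\ge x^A(p^*)-\frac\omega2(p^*-a) &&\text{since $q^*$ is not high}\\
&\ge x^A(p^*)-2\,\E[p^*-p(Q)\mid Q\le q^*] &&\text{by $\omega\le\tfrac43$ and Lemma~\ref{lem:spread}}\\
&\ge\E[x^A(p(Q))\mid Q\le q^*] &&\text{by \eqref{eq:slope}.}
\end{align*}
We always have $X\ge\tau$. Jensen's inequality therefore gives
\[
\E[U(X+L)\mid Q\le q^*]\ge U(\tau+L)\ge\E[U(x^A(p(Q)))\mid Q\le q^*].
\]
On $\{Q>q^*\}$, Lemma~\ref{lem:high} and Proposition~\ref{prop:rank} give $X+L\ge x^A(p(Q))$ almost surely. Since $X^A$ is distributed as $x^A(p(Q))$, combining the two events proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:size}(b)}

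We may assume $\omega_0<2$. Let $m=2$ and $\pi_2=1$, so that $p(q)=q$, $H(q)=q^2$ and $a=u=0$. Put $\zeta=1-1/\omega_0$. For small $\epsilon>0$, take
\[
\delta=\tfrac12,\qquad r=(1,\epsilon),\qquad
C_0=\begin{pmatrix}1&\zeta\epsilon\\ \zeta\epsilon&1\end{pmatrix},\qquad
C_1=\begin{pmatrix}1/\epsilon&0\\0&\epsilon\end{pmatrix}.
\]
This is a quadratic game with $\rho=\epsilon$ and $\rho_0=\epsilon/\omega_0$. In the original units, $B(g)=\epsilon/2+\epsilon g$ and $w(g)=\epsilon/8-\epsilon g^2$. As $\epsilon\to0$,
\[
z^M\to\tfrac14,\qquad\beta^M=\Theta(\epsilon),\qquad\kappa=O(\epsilon),\qquad\lambda=\Theta(\epsilon^2),\qquad\omega=\omega_0-\lambda .
\]
Also $2p\le x^A(p)\le2p+\kappa$, so $\E X^A\ge2\,\E Q=4/3$.

Set $\theta_G=0$, and fix a normalized $t$ with $2-\omega_0/2<t<4/3$. Every shortfall is $O(\epsilon)$ in the original units, so it costs the specialist $O(\epsilon^3)$. Thus every model is acceptable. The zero model is feasible at every rank, so nobody abstains.

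Suppose the model played at share $p$ has $y>t$. By Lemma~\ref{lem:eff} and Proposition~\ref{prop:rank}, we may assume it is efficient and solves \eqref{eq:program}. Then $1<t<x\le x^A(p)\le2p+\kappa$, so $p\ge1/3$. Consider instead
\[
x'=x^A(p)+\epsilon^{5/2},\qquad y'=x'-p\omega .
\]
Since $0<y'<x'$, both attributes of this model are positive. Uniformly in $p\le1$,
\[
t-x'+\frac{p\omega}2\ \ge\ t-\Bigl(2-\frac{\omega_0}2\Bigr)-o(1),
\]
which is bounded below by a positive constant. In particular $y'<t$. The model's profit equals the right side of \eqref{eq:pull}, which is at least $\Omega(\epsilon^2)-O(\epsilon^{5/2})>0$. It raises the specialist's utility by at least $\Omega(\epsilon^{5/2})-O(\epsilon^3)>0$. This contradicts optimality in \eqref{eq:program}.

So for small $\epsilon$ we have $y\le t$ almost surely. Hence $X=t<4/3\le\E X^A$. \qed

\begin{remark}\label{rem:tight}
In the basic game of Section~\ref{sec:example}, $\lambda=\omega=1/2$ and the normalized bound is $L=3a/2$. For each $m$ and each $\epsilon\in(0,1/2)$, a loss of at least $(1/2-\epsilon)a$ occurs when $\pi_1$ is close enough to $1$.
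\end{remark}
\begin{proof}
Take $\theta_G=0$ and $t=(1/2+\epsilon)a$. The model $(x,y)=(a/2,0)$ is acceptable and has captive profit $u^A+\epsilon a^2$. As $\pi_1\to1$, we have $a\to1/m$ and $p(1)-a\to0$. So eventually no model with $y\ge t$ earns this much at any rank. Then $X=t$ almost surely, while $X^A\ge a$.
\end{proof}

\end{document}
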